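# EXPONENTIAL GRADIENT EXPLOSION IN INFINITELY WIDE BATCH-NORMALIZED RESNETS WITH SWISH AFTER THE ADDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Residual connections and smoother activation functions are each reported to weaken the gradient explosion of batch-normalized networks. We prove that their combination can be exponentially worse than a ReLU ResNet. We study fully connected ResNets with the activation after the addition, at Gaussian initialization and with Gaussian inputs, sending width and then batch size to infinity before depth $N$. With ReLU, leaky ReLU or ELU, gradients grow at most polynomially in $N$. With Swish they grow exponentially for every fixed branch scale $0<\gamma\le1$, including the default $\gamma=1$. As $\gamma\to0$, the exponential rate of the squared gradient is asymptotic to $\gamma^2/2$ for Swish and to $2\gamma^2\log(1/\gamma)$ for GELU. For large $\gamma$, both are polynomially bounded. The scaling $\gamma=N^{-1/2}$ keeps ReLU gradients bounded, but Swish gradients still grow exponentially if each branch has at least two layers.

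## 1 INTRODUCTION

Batch normalization (Ioffe & Szegedy, 2015) fixes the scale of the forward signal, but not that of the gradient. In a wide plain ReLU network, each layer multiplies the squared gradient by about $\pi/(\pi-1)$ (Yang et al., 2019; Luther & Seung, 2019). Anonymous (n.d.), revised as Paik & Choi (2023), explains this factor by a mismatch between ReLU and the normalization. Figure 1 of that paper reports two ways of lowering it. One is to add residual connections. The other is to use a smoother activation, such as Swish (Ramachandran et al., 2017) or GELU (Hendrycks & Gimpel, 2016). We ask how far the two improvements can be combined.

Existing theory suggests that a normalized ResNet is safe from exponential growth. Philipp et al. (2017) describe how shortcuts dilute the nonlinear branches. Labatie (2019) obtains power laws for batch-normalized ResNets with identity shortcuts, and Yang & Schoenholz (2017) find subexponential laws for unnormalized tanh ResNets.

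However, the original ResNet (He et al., 2016a), which Anonymous (n.d.) trains, applies the activation after the addition, so the shortcut passes through it. He et al. (2016b) observe that this can obstruct the signal. Lubana et al. (2021) find that the same placement makes the forward variance explode in weight-normalized networks whose activations carry a gain above one. Exponential Lipschitz lower bounds are also known for specially constructed weights (Soleymani et al., 2026). To our knowledge, exponential gradient growth has not been proved for a batch-normalized ResNet with a standard activation and its default random initialization.

We prove that Swish is such an example (Theorem 1), although its forward variance has the same linear growth as that of ReLU (Proposition 2). The cause is that Swish approaches the identity from below. For small branch scales, a dip of any size below the identity suffices if it closes exponentially fast, and we determine the small-scale rate for Swish and GELU (Theorem 2). Enlarging the branch removes the exponential growth (Theorem 3), whereas the usual $N^{-1/2}$ damping does not (Theorem 4).

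All results concern fully connected networks with Gaussian weights, inputs and output gradients. Width tends to infinity first, followed by batch size. The lower bound of Theorem 1 also holds, with a smaller constant, at every sufficiently large fixed batch size. We differentiate through the batch statistics and use the same weights in the forward and backward passes.

## 2 HOW GRADIENT EXPLOSION PASSES THROUGH THE SHORTCUT

We call $\varphi:\mathbb R\to\mathbb R$ *ReLU-like* if it is Lipschitz, is $C^1$ outside a finite set, has positive derivative on $(0,\infty)$, and satisfies

$$|\varphi(x)-x|+|\varphi'(x)-1|=O(x^{-3})\quad(x\to\infty),\qquad |\varphi(x)|\le\alpha|x|+C\quad(x\le0)\tag{1}$$

for some $\alpha<1$. Examples are ReLU, leaky ReLU with slope in $(0,1)$, ELU with parameter one, softplus, Swish $x\sigma(x)$ and GELU $x\Phi(x)$. Here $\sigma(x)=1/(1+e^{-x})$, and $\Phi$ and $p$ are the standard normal distribution function and density. We write $u(x)=x-\varphi(x)$.

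Let $d$ be the width and $B$ the batch size. A *block* maps $x\in\mathbb R^{d\times B}$ to $\mathrm{BN}(W\varphi(x))$, where $W$ is a $d\times d$ matrix of independent centered Gaussians with a common variance. The map BN sends each row $h$ to $\sqrt B\,Ph/|Ph|$, with $P=I-\mathbf 1\mathbf 1^\top/B$. This is the block of Anonymous (n.d.) with unit scale and zero shift. The ResNet is

$$x^{n+1}=\varphi(x^n)+\gamma F^n(x^n),\tag{2}$$

where each $F^n$ is a composition of $k\ge1$ blocks and all weight matrices are independent. The basic and bottleneck units have $k=2$ and $k=3$. The default scale is $\gamma=1$.

The input $x^0$ and the output gradient $g^N$ have independent $N(0,1)$ entries and are independent of each other and of the weights. Backpropagation produces the input gradient $g^0$.

The wide network is described by one scalar Markov chain. Let $y_0,\xi_1,\xi_2,\dots$ be independent standard normals, and set

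$$y_{n+1}=\varphi(y_n)+\gamma\xi_{n+1},\qquad Q(m,n)=E\prod_{j=m}^n\varphi'(y_j)^2,\tag{3}$$

$$v_n=\operatorname{Var}\varphi(y_n),\qquad \chi=\frac{E\varphi'(y_0)^2}{\operatorname{Var}\varphi(y_0)},\qquad \kappa_m=\frac{\gamma^2\chi^{k-1}}{v_{m-1}}.$$

Thus $Q$ measures transmission along the shortcut, and $\chi$ is the explosion factor of one plain layer. Let $Q^B$ be defined like $Q$, with each $\xi_j$ distributed as one coordinate of a uniform vector on the sphere $\{h:Ph=h,\ |h|^2=B\}$.

**Proposition 1.** *Let $\varphi$ be ReLU-like, and fix $N,k,\gamma$ and $B\ge10$. As $d\to\infty$, the ratio $\|g^0\|^2/\|g^N\|^2$ converges in probability to a constant $A_N^B\ge Q^B(0,N-1)$. As $B\to\infty$, $A_N^B$ converges to $A_N=(1+\kappa_N)t_{N-1}$, where*

$$t_n=Q(0,n)+\sum_{m=1}^n\kappa_m\,t_{m-1}\,Q(m,n).\tag{4}$$

*Proof.* See Appendix A.1. □

**Proposition 2.** *For every ReLU-like $\varphi$ and fixed $\gamma>0$, we have $v_n\sim\gamma^2(1-2/\pi)\,n$.*

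*Proof.* See Appendix A.2. □

The forward variance therefore does not distinguish between these activations to leading order. Each branch is diluted as expected, since $\kappa_m=O(1/m)$. Dividing $A_N$ by the forward variance, as Anonymous (n.d.) does, changes no exponential rate. For fixed $\gamma$, define

$$\Lambda_-=\liminf_{N\to\infty}\frac{\log A_N}{N},\qquad \Lambda_+=\limsup_{N\to\infty}\frac{\log A_N}{N}.$$

**Theorem 1.** *Let $\varphi$ be Swish. For every $k\ge1$ and $0<\gamma\le1$,*

$$\frac{\gamma^2}{1000}\le\Lambda_-\le\Lambda_+\le\frac{\gamma^2}{2}.$$

*Moreover, there are $c>0$ and $B_0$, depending only on $\gamma$, such that $A_N^B\ge c\,e^{\gamma^2N/2000}$ for all $B\ge B_0$ and $N\ge1$.*

*Proof.* See Appendix A.5. □

### 2.1 THEN WHY IS THE SMOOTHER ACTIVATION WORSE?

A function that approaches the identity from below must have slope greater than one somewhere. A unit that stays in this region amplifies its own gradient at every addition. The branches push it out of the region at random, so the amplification competes with the probability of staying.

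To compare the two effects, weight the law of $\varphi(y_n)$ by $\prod_{j=0}^n\varphi'(y_j)^2$. By the change-of-variables formula, the weighted law has a density $\nu_n$, and

$$\int\nu_n=Q(0,n),\qquad \nu_{n+1}=\mathcal K\nu_n,\qquad \mathcal K\mu(z)=\sum_{y:\,\varphi(y)=z}|\varphi'(y)|\,E\mu(y+\gamma\xi).\tag{5}$$

The operator $\mathcal K$ is positive, so test functions bound its growth. This is the classical Collatz–Wielandt method (Wielandt, 1950). Our test function for lower bounds is $(z-a)_+e^{-\beta z}$. Put

$$R(z)=E(z+\xi)_+=z\Phi(z)+p(z).$$

**Lemma 1.** *Let $\varphi$ be ReLU-like, $a\ge\varphi(0)$, $\beta>0$ and $\lambda>1$. Suppose that for almost every $y>0$ with $\varphi(y)>a$,*

$$\frac{\beta^2\gamma^2}{2}+\log\frac{\gamma R\big((y-a-\beta\gamma^2)/\gamma\big)}{\varphi(y)-a}+\log\varphi'(y)-\beta u(y)\ \ge\ \log\lambda.\tag{6}$$

*Then for every $\lambda_1\in(1,\lambda)$ there are $c>0$ and $B_0$ such that $Q(0,n)\ge c\lambda_1^n$ and $Q^B(0,n)\ge c\lambda_1^n$ for all $n\ge0$ and $B\ge B_0$. In particular, $\Lambda_-\ge\log\lambda$.*

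*Proof.* See Appendix A.3. □

**Lemma 2.** *For Swish and GELU, and all $\gamma,\beta>0$,*

$$\Lambda_+\le\frac{\beta^2\gamma^2}{2}+\sup_{y>0}\big(-u'(y)-\beta u(y)\big)_+.$$

*Proof.* See Appendix A.4. □

For small $\gamma$, the two bounds match to leading order.

**Theorem 2.** *Fix $k\ge1$.*

*(a) Let $\varphi$ be ReLU-like. Suppose that $u(x)>0$ for all large $x$, and that $\beta_0:=\liminf_{x\to\infty}(-u'(x)/u(x))$ lies in $(0,\infty]$. Then*

$$\liminf_{\gamma\to0}\Lambda_-/\gamma^2\ge\beta_0^2/2.$$

*(b) For Swish, $\Lambda_\pm=(1/2+o(1))\gamma^2$ as $\gamma\to0$.*

*(c) For GELU, $\Lambda_\pm=(2+o(1))\gamma^2\log(1/\gamma)$ as $\gamma\to0$.*

*Proof.* See Appendix A.6. □

The size of the dip does not appear in (a). For example, (a) applies to $x\sigma(bx)$ for every $b>0$, although these functions converge uniformly to ReLU as $b\to\infty$.

## 3 SOLUTIONS

Exponential growth can be removed by limiting the slope of the activation. For Swish and GELU it can also be removed by making the branch larger, which moves units across the amplifying region quickly.

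**Theorem 3.** *Fix $k$ and $\gamma$. We have $A_N=O(N^C)$ for some $C<\infty$ in each of the following cases.*

*(a) The activation is ReLU-like with $|\varphi'|\le1$, and $\gamma>0$ is arbitrary.*

*(b) The activation is Swish or GELU, and $\gamma\ge\gamma_1$ for an absolute constant $\gamma_1$.*

*Proof.* See Appendix A.7. □

**Corollary 1.** *For Swish and GELU, $A_N$ grows exponentially at every sufficiently small fixed $\gamma$, and at most polynomially at every sufficiently large fixed $\gamma$.*

*Proof.* Combine Theorems 2 and 3(b). □

The usual advice is to shrink the branch (Balduzzi et al., 2017), in particular to $\gamma=N^{-1/2}$ (Hayou et al., 2021). Since the rate in Theorem 1 is of order $\gamma^2$, one might expect this choice to give bounded gradients. However, a second mechanism then appears.

**Theorem 4.** *Fix $k$ and let $\gamma=N^{-1/2}$. For ReLU, leaky ReLU and ELU, $A_N$ is bounded in $N$. For Swish and $k\ge2$,*

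$$\liminf_{N\to\infty}\frac{\log A_N}{N}\ \ge\ \log\frac{1+3\chi^{k-1}}{4}\ >\ 0.$$

*Proof.* See Appendix A.8. □

Numerically, $\chi\approx1.21$ for Swish. The resulting factor per residual unit is about $1.16$ for $k=2$ and $1.35$ for $k=3$.

Here Swish contracts almost all units toward the origin, where its slope is $1/2$. The shortcut then resembles the halved shortcut tested by He et al. (2016b). The signal shrinks to the size of the branch, so the branch is no longer diluted.

## 4 DISCUSSION & FUTURE WORKS

The two improvements reported by Anonymous (n.d.) cannot be combined freely. In the infinite-width model, replacing ReLU by Swish in the default post-activation ResNet changes gradient growth from at most polynomial to exponential.

The results take width to infinity before depth, and we give no width requirement. We expect rare units to carry the growth in Theorems 1 and 2, so observing it may require very wide networks. The proof of Theorem 4 uses typical units instead. We have not optimized the constant $1/1000$.

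We do not prove that the transition in Corollary 1 occurs at a single value of $\gamma$. We also do not decide on which side GELU lies at $\gamma=1$. Convolutions, correlated inputs and training are outside this analysis.

## REFERENCES

- Anonymous. Training instability and disharmony between ReLU and batch normalization. Manuscript under double-blind review, n.d.
- D. Balduzzi, M. Frean, L. Leary, J. P. Lewis, K. W.-D. Ma, and B. McWilliams. The shattered gradients problem: If resnets are the answer, then what is the question? *ICML*, 2017.
- S. Hayou, E. Clerico, B. He, G. Deligiannidis, A. Doucet, and J. Rousseau. Stable ResNet. *AISTATS*, 2021.
- K. He, X. Zhang, S. Ren, and J. Sun. Deep residual learning for image recognition. *CVPR*, 2016a.
- K. He, X. Zhang, S. Ren, and J. Sun. Identity mappings in deep residual networks. *ECCV*, 2016b.
- D. Hendrycks and K. Gimpel. Gaussian error linear units (GELUs). arXiv:1606.08415, 2016.
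- S. Ioffe and C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. *ICML*, 2015.
- A. Labatie. Characterizing well-behaved vs. pathological deep neural networks. *ICML*, 2019.
- J. Lamperti. A new class of probability limit theorems. *J. Math. Mech.*, 11, 1962.
- E. S. Lubana, R. P. Dick, and H. Tanaka. Beyond BatchNorm: Towards a unified understanding of normalization in deep learning. *NeurIPS*, 2021.
- K. Luther and H. S. Seung. Sample variance decay in randomly initialized ReLU networks. arXiv:1902.04942, 2019.
- I. Paik and J. Choi. The disharmony between BN and ReLU causes gradient explosion, but is offset by the correlation between activations. arXiv:2304.11692, 2023.
- G. Philipp, D. Song, and J. G. Carbonell. The exploding gradient problem demystified. arXiv:1712.05577, 2017.
- P. Ramachandran, B. Zoph, and Q. V. Le. Searching for activation functions. arXiv:1710.05941, 2017.
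- A. Soleymani, R. Hosseinpourkhoshkbari, H. Daneshmand, and P. Jaillet. On Lipschitz explosion in deep neural networks with normalization: Consequences for optimization and adversarial robustness. arXiv:2611.08775, 2026.
- H. Wielandt. Unzerlegbare, nicht negative Matrizen. *Math. Z.*, 52, 1950.
- G. Yang and S. S. Schoenholz. Mean field residual networks: On the edge of chaos. *NeurIPS*, 2017.
- G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein, and S. S. Schoenholz. A mean field theory of batch normalization. *ICLR*, 2019.

## A APPENDIX

### A.1 PROOF OF PROPOSITION 1

Let $J$ be the Jacobian of $x^0\mapsto x^N$, computed by the chain rule. Since $J$ is square, $\|J^\top g\|$ and $\|Jg\|$ have the same law for an independent standard Gaussian $g$. Also, $\|g^N\|^2/(dB)\to1$. It therefore suffices to propagate an independent standard Gaussian perturbation $\dot x^0$ forward and find the limit of $\|\dot x^N\|^2/(dB)$.

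Say that an array *converges to* a random vector $U$ if the empirical law of its $d$ rows converges in probability to the law of $U$ in the Wasserstein distance $W_2$. We use two standard facts.

1. Row maps of at most linear growth that are almost surely continuous at $U$ preserve convergence.
2. Suppose we append rows that are i.i.d. given the past, with conditional law converging in probability in $W_2$ to the law of $V$. Then the joined array converges to $(U,V)$, with $V$ independent of $U$.

For the second fact, couple each new row optimally to a copy of $V$ and apply the law of large numbers.

**One block.** The calculation follows the symmetric case of Yang et al. (2019). Suppose that $(\varphi(x),\varphi'(x)\dot x)$ converges to $(Z,\dot Z)$, whose $B$ coordinate pairs are exchangeable, and that $EZ\dot Z^\top=0$. Put

$$v=\frac{E|PZ|^2}{B-1}>0,\qquad t=\frac{E|P\dot Z|^2}{B-1}.$$

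After multiplication by a fresh $W$ and centering, the rows are conditionally i.i.d. Gaussian. Up to a common scale, their law converges to that of $(\sqrt v\,P\eta,\sqrt t\,P\eta')$, for independent standard Gaussian vectors $\eta,\eta'$.

The derivative of BN at $h$ is $\sqrt B\,\Pi/|Ph|$, where $\Pi=P-\zeta\zeta^\top/B$ and $\zeta=\mathrm{BN}(h)$. Hence the output rows have limit $(\zeta,\dot\zeta)$, with $\zeta$ uniform on the sphere and

$$E[\dot\zeta\mid\zeta]=0,\qquad E[\dot\zeta\dot\zeta^\top\mid\zeta]=\frac{B}{B-3}\,\frac tv\,\Pi.$$

Here we used that $|P\eta|$ is independent of $\zeta$ and $E|P\eta|^{-2}=1/(B-3)$. For $B\ge10$ we have $E|P\eta|^{-8}<\infty$. By Cauchy–Schwarz, the output rows have uniformly bounded fourth moments whenever the covariance is near its limit. Thus the convergence holds in $W_2$. The event on which BN is undefined has vanishing probability.

Applying the next activation multiplies the ratio $t/v$ by

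$$\chi_B=\frac B{B-3}\,\frac{E\|P\operatorname{diag}(\varphi'(\zeta))\Pi\|_F^2}{E|P\varphi(\zeta)|^2}.$$

**The residual stream.** By induction, $(x^n,\dot x^n)$ converges to $(X_n,\dot X_n)$, where

$$X_{n+1}=\varphi(X_n)+\gamma\zeta_{n+1},\qquad \dot X_{n+1}=\varphi'(X_n)\dot X_n+\gamma\dot\zeta_{n+1},$$

and the pairs $(\zeta_n,\dot\zeta_n)$ are independent of each other and of $(X_0,\dot X_0)$.

The hypotheses of the block calculation persist. The construction is exchangeable, and perturbations are centered given the forward variables. Forward coordinates have densities, so kinks of $\varphi$ do not matter. Finally, $v>0$ because $\varphi$ is strictly increasing on $(0,\infty)$.

Let $v_n^B,t_n^B$ be the values of $v,t$ for $(\varphi(X_n),\varphi'(X_n)\dot X_n)$. Let $D_{m,n}=\prod_{j=m}^n\operatorname{diag}\varphi'(X_j)$, with an empty product equal to $I$. Put $\Pi_0=I$ and $s_0=1$. For $m\ge1$, let $\Pi_m$ be the projection associated with $\zeta_m$, and put

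$$s_m=\gamma^2\frac B{B-3}\chi_B^{k-1}\frac{t^B_{m-1}}{v^B_{m-1}}.$$

Given the forward variables, $\dot X_0,\dot\zeta_1,\dot\zeta_2,\dots$ are independent and centered. Therefore

$$t_n^B=\sum_{m=0}^n s_m\frac{E\|PD_{m,n}\Pi_m\|_F^2}{B-1},\qquad A_N^B=\sum_{m=0}^Ns_m\frac{E\|D_{m,N-1}\Pi_m\|_F^2}{B}.$$

The term $m=0$ in the second sum is $Q^B(0,N-1)$, which gives the stated inequality.

Now let $B\to\infty$. Any two coordinates of $\zeta$ converge in $W_2$ to independent standard normals. Deleting $P$ and $\Pi_m$ changes a squared Frobenius norm above by at most $3\|D_{m,n}\|_{\rm op}^2$, which is bounded independently of $B$. Hence $\chi_B\to\chi$ and $v_n^B\to v_n$, and the normalized expectations converge to the corresponding values of $Q$. Induction on $n$ gives (4) and the formula for $A_N$. □

### A.2 PROOF OF PROPOSITION 2

The argument is in the spirit of Lamperti (1962). By (1), $\varphi(x)^2-x^2$ is bounded above, so $Ey_n^2=O(n+1)$. Also $\varphi(x)_-\le\alpha x_-+C$, where $x_-=\max(-x,0)$. Minkowski's inequality then gives $\sup_nE(y_n)_-^4<\infty$.

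**The chain spends little time in bounded sets.** For an integer $K\ge2$, define

$$h(x)=\sum_{i\ge K}i^{-2}(x-i)_+,\qquad \delta(x)=Eh(\varphi(x)+\gamma\xi)-h(x).$$

The function $h$ is convex and 1-Lipschitz. For $x\le K$ we have $h(x)=0$, so $\delta(x)>0$. For $x>K$, apply Jensen's inequality to every term except $i=\lceil x\rceil$. This gives

$$\delta(x)\ge\lceil x\rceil^{-2}E(\gamma\xi-1)_+-|u(x)|,$$

which is positive if $K$ is large. Thus $\delta$ is continuous and strictly positive. Since

$$\sum_{j<n}E\delta(y_j)\le Eh(y_n)=O(\sqrt n),$$

we have $\sum_{j<n}P(|y_j|\le M)=O(\sqrt n)$ for each fixed $M$.

Let $\Delta(x)=|\varphi(x)^2-x^2|$. It tends to zero at $+\infty$ and is at most $C(1+x_-^2)$. For $M\ge1$,

$$E\Delta(y_j)\le\sup_{x>M}\Delta(x)+C(1+M^2)P(|y_j|\le M)+C'/M^2.$$

Averaging over $j$ and then letting $M\to\infty$ gives $\sum_{j<n}E\Delta(y_j)=o(n)$. In particular, $Ey_n^2=\gamma^2n+o(n)$.

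**The limit law.** For fixed $\theta$,

$$E\cos(\theta y_{j+1}/\sqrt n)=e^{-\theta^2\gamma^2/(2n)}\,E\cos(\theta\varphi(y_j)/\sqrt n).$$

Since $|\cos a-\cos b|\le|a^2-b^2|/2$, replacing $\varphi(y_j)$ by $y_j$ for all $j<n$ causes a total error of $o(1)$. Hence $E\cos(\theta y_n/\sqrt n)\to e^{-\theta^2\gamma^2/2}$.

It follows that $|y_n|/\sqrt n$ converges in law to $\gamma|\xi|$. The moment bounds give $Ey_n\sim\gamma\sqrt{2n/\pi}$. The claim follows from $v_n=\operatorname{Var}y_{n+1}-\gamma^2$. □

**A consequence.** Suppose that $Q(m,n)\le C\lambda^{n-m}$ for all $m\le n$, where $\lambda\ge1$. By (4), the numbers $\tau_n=t_n\lambda^{-n}$ satisfy $\tau_n\le C+C\sum_{m\le n}\kappa_m\tau_{m-1}$. Thus $\tau_n\le C\prod_{m\le n}(1+C\kappa_m)$. Since $\kappa_m=O(1/m)$, we obtain

$$Q(m,n)\le C\lambda^{n-m}\ \text{ for all }m\le n\quad\Longrightarrow\quad A_N=O(N^{C'}\lambda^N).\tag{7}$$

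### A.3 PROOF OF LEMMA 1

Let $\mu(z)=(z-a)_+e^{-\beta z}$, and write $\bar\mu(y)=E\mu(y+\gamma\xi)$. Completing the square gives

$$\bar\mu(y)=e^{\beta^2\gamma^2/2-\beta y}\,\gamma R\big((y-a-\beta\gamma^2)/\gamma\big).$$

So (6) says that $\varphi'(y)\bar\mu(y)\ge\lambda\mu(\varphi(y))$ for almost every $y>0$.

We first truncate $\mu$. Choose $\lambda_2\in(\lambda_1,\lambda)$, and choose $Y$ such that $\varphi'\le\lambda_2$ on $(Y,\infty)$. Let $\mu_\varepsilon=(\mu-\varepsilon)_+$, so that $\bar\mu_\varepsilon\ge\bar\mu-\varepsilon$.

On $[0,Y]$, the function $\bar\mu$ has a positive minimum. Thus $\bar\mu_\varepsilon\ge(\lambda_2/\lambda)\bar\mu$ there for small $\varepsilon$. For $y>Y$,

$$\varphi'(y)\bar\mu_\varepsilon(y)\ge\lambda\mu(\varphi(y))-\varepsilon\varphi'(y)\ge\lambda_2\big(\mu(\varphi(y))-\varepsilon\big).$$

Since the left side is nonnegative, both regions give

$$\varphi'(y)\bar\mu_\varepsilon(y)\ge\lambda_2\,\mu_\varepsilon(\varphi(y)).\tag{8}$$

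The map $\varphi$ sends $(0,\infty)$ bijectively onto $(\varphi(0),\infty)$. Hence $\mathcal K\mu_\varepsilon\ge\lambda_2\mu_\varepsilon$.

The set $I=\{y\ge0:\varphi(y)\in\operatorname{supp}\mu_\varepsilon\}$ is compact. On $I$, the density $p$ of $y_0$ dominates a positive multiple of $\bar\mu_\varepsilon$. By (8), $\nu_0\ge c\mu_\varepsilon$. Positivity of $\mathcal K$ gives $\nu_n\ge c\lambda_2^n\mu_\varepsilon$, and integration bounds $Q(0,n)$.

For finite $B$, the noise converges in law to $\xi$, and $\mu_\varepsilon$ is bounded and uniformly continuous. Its average under the finite-$B$ noise therefore converges to $\bar\mu_\varepsilon$ uniformly on $I$. Since $\min_I\bar\mu_\varepsilon>0$, inequality (8) holds for this noise with $\lambda_1$ in place of $\lambda_2$, once $B$ is large. The same iteration bounds $Q^B(0,n)$.

Finally, $A_N\ge Q(0,N-1)$ by (4). Letting $\lambda_1\uparrow\lambda$ gives $\Lambda_-\ge\log\lambda$. □

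### A.4 PROOF OF LEMMA 2

Both activations have the form $xS(x)$, where $S$ is a log-concave distribution function with $S(0)=1/2$ and $|x|S'(x)\le1/4$. Consequently, $\varphi(x)$ has the sign of $x$, $\varphi(x)\le x_+$, and $|\varphi'|\le1/2$ on $(-\infty,0)$.

On that half-line, $\varphi'=S\,(1-|x|S'/S)$ changes sign only once, because $|x|S'/S$ is strictly increasing in $|x|$. So every negative value has at most two preimages.

Let $\log\lambda$ be the bound in the lemma, and take $\mu(z)=e^{-\beta z_+}$. Then

$$E\mu(y+\gamma\xi)\le\min\{1,\ e^{\beta^2\gamma^2/2-\beta y}\}.$$

For $z<0$, this gives $\mathcal K\mu(z)\le1=\mu(z)$. For $z=\varphi(y)>0$, use $\varphi'=1-u'\le e^{-u'}$ to obtain

$$\mathcal K\mu(z)\le e^{\beta^2\gamma^2/2-u'(y)-\beta u(y)}\mu(z)\le\lambda\mu(z).$$

Fix $\lambda_1>\lambda$. The function $\mathcal K1$ is bounded, and it is at most $\lambda_1$ outside a bounded interval. On that interval $\mu$ is bounded below. For small $\varepsilon>0$, it follows that

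$$\mathcal K(\mu+\varepsilon)\le\lambda_1(\mu+\varepsilon).$$

The densities of the variables $y_m$ are bounded uniformly in $m$. So are the densities of $\varphi(y_m)$ weighted by $\varphi'(y_m)^2$. Iterating the last inequality, the density of $\varphi(y_n)$ weighted by $\prod_{j=m}^n\varphi'(y_j)^2$ is at most $C\lambda_1^{n-m}$. Adding Gaussian noise preserves this bound. Therefore

$$Q(m,n+1)-Q(m,n)\le C\lambda_1^{n-m}\int(\varphi'(y)^2-1)_+\,dy.$$

The integral is finite, so $Q(m,n)\le C'\lambda_1^{n-m}$. Apply (7) and let $\lambda_1\downarrow\lambda$. □

### A.5 PROOF OF THEOREM 1

For Swish and $y>0$,

$$u=\frac y{1+e^y},\qquad -u'=(1-\sigma)(y\sigma-1)\le u,\qquad \frac{\varphi'}{\varphi}=\frac{1+u}y.$$

Lemma 2 with $\beta=1$ gives the upper bound.

For the lower bounds, we apply Lemma 1 with $a=0$, $\beta=0.3$ and $\log\lambda=0.001\gamma^2$. Put

$$s=y/\gamma,\qquad r=\frac{R(s-0.3\gamma)}s,\qquad \omega(x)=\log(1+x)-0.3x,\qquad w(y)=\omega(u(y)).$$

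Condition (6) becomes

$$\log r+w(y)+0.044\gamma^2\ge0\qquad(y>0,\ 0<\gamma\le1).\tag{9}$$

We have $0<u<1$, and $\omega$ is increasing and concave on $[0,1]$, so $w\ge0$. Moreover,

$$u''=-\sigma(1-\sigma)\big(2-y\tanh(y/2)\big).$$

Thus $u$ and $w$ are concave on $[0,2]$, and $u$ is convex on $[3,\infty)$.

**Case 1: $y\ge1.75$.** Since $R(z)\ge z$,

$$r\ge1-0.3\gamma^2/y\ge(1-0.3/y)^{\gamma^2}.$$

As $w\ge0$, it suffices to prove

$$\omega(u(y))+\log(1-0.3/y)+0.044\ge0.\tag{10}$$

On $[1.75,7]$, the function $u$ dominates the polygon $\ell$ with the following vertices.

| $y$ | $\ell(y)$ | Lower bound for $\omega(\ell(y))+\log(1-0.3/y)+0.044$ |
|---|---|---|
| $1.75$ | $0.259$ | $0.0085$ |
| $3$ | $0.102$ | $0.0051$ |
| $5$ | $0.027$ | $0.0006$ |
| $7$ | $0$ | $0.0001$ |

We check the domination on each edge.

- On $[1.75,3]$, use $u(1.75)>0.259$ and $-u'\le(y-1)/(1+e^y)\le1/8$. The last inequality follows from $e^y\ge8y-9$.
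- On $[3,5]$, use the tangent at $4.5$, where $u=0.04944\ldots$ and $u'=-0.03791\ldots$
- On $[5,7]$, use the tangent at $6$, where $u=0.01483\ldots$ and $u'=-0.01232\ldots$

The expression in the third column is concave on each edge, so its positive values at the vertices prove (10) on $[1.75,7]$. For $y\ge7$, the last row and monotonicity of $\log(1-0.3/y)$ prove (10).

**Preparation for the other cases.** The function $R$ is log-concave, being the convolution of two log-concave functions. Together with $R(s)\ge s$, this gives

$$\log r\ge\gamma\log\frac{R(s-0.3)}s.\tag{11}$$

Direct evaluation gives

$$w(0)=0,\qquad w(0.375)>0.096,\qquad w(0.75)>0.143,\qquad w(1.75)>0.152.$$

**Case 2: $s\le0.75$.** Here $y\le0.75$, so concavity gives $w(y)\ge0.19y$.

On $[0,0.75]$, the function $R(s-0.3)-se^{-0.19s}$ has derivative

$$\Phi(s-0.3)-(1-0.19s)e^{-0.19s}<0.68-0.74<0.$$

Its value at $0.75$ exceeds $0.663-0.651>0$, so it is positive on the whole interval. By (11), $\log r\ge-0.19\gamma s=-0.19y$. This proves (9).

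**Case 3: $0.75\gamma\le y\le1.75$.** The function $R$ is convex, with $R'=\Phi$. Its tangent at $0.96$ gives

$$R(s-0.3)\ge\Phi(0.96)s+p(0.96)-0.3\Phi(0.96)\ge0.8314\,s,$$

because $\Phi(0.96)=0.83147\ldots$ and $p(0.96)=0.25164\ldots$ By (11), $\log r\ge-0.185\gamma$. It remains to show that

$$w(y)\ge q(\gamma):=0.185\gamma-0.044\gamma^2.$$

By concavity, it is enough to check the two endpoints. At $y=1.75$, we have $q(\gamma)\le0.141<w(y)$. At $y=0.75\gamma$ with $\gamma\le1/2$, concavity gives $w(y)\ge0.192\gamma\ge q(\gamma)$. For $1/2\le\gamma\le1$, it gives

$$w(0.75\gamma)\ge0.049+0.094\gamma\ge0.044+0.097\gamma\ge q(\gamma).$$

The three cases cover all $y>0$, so (9) holds. Lemma 1 gives $\Lambda_-\ge\gamma^2/1000$. Taking $\lambda_1=e^{\gamma^2/2000}$ in that lemma and using Proposition 1 gives the finite-batch bound. □

### A.6 PROOF OF THEOREM 2

Suppose that $0<\beta<\beta_1$, that $b>a>\max\{0,\varphi(0)\}$, and that

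$$u>0\ \text{ and }\ -u'\ge\beta_1u\ \text{ on }[a,\infty),\qquad u(a)\le\frac1\beta-\frac1{\beta_1},\qquad u(b)\ge\beta\gamma^2.\tag{12}$$

If $y>0$ and $\varphi(y)>a$, then $y>a$. Since $u$ decreases there,

$$\log\varphi'(y)\ge\log(1+\beta_1u(y))\ge\frac{\beta_1u(y)}{1+\beta_1u(y)}\ge\beta u(y).$$

The numerator in (6) is at least $\varphi(y)-a+u(y)-\beta\gamma^2$. For $y\le b$, this is at least $\varphi(y)-a$. For $y>b$, it is at least $\varphi(y)-a-\beta\gamma^2$. Lemma 1 therefore gives

$$\Lambda_-\ge\frac{\beta^2\gamma^2}2+\log\left(1-\frac{\beta\gamma^2}{\varphi(b)-a}\right),\tag{13}$$

provided that $\varphi(b)-a>\beta\gamma^2$ and the right side is positive.

**(a)** Fix $\beta<\beta_1<\beta_0$ and a sufficiently large $a$. For every fixed large $b$, conditions (12) hold for all small $\gamma$. Hence

$$\liminf_{\gamma\to0}\frac{\Lambda_-}{\gamma^2}\ge\frac{\beta^2}2-\frac\beta{\varphi(b)-a}.$$

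Let $b\to\infty$ and then $\beta\uparrow\beta_0$.

**(b)** For Swish, $-u'/u=\sigma(y)-1/y\to1$. Combine (a) with the upper bound in Theorem 1.

**(c)** For GELU, $u=y(1-\Phi(y))$. The Mills inequalities $y\le p(y)/(1-\Phi(y))\le y+1/y$ give, for $y>0$,

$$y-\frac1y\le-\frac{u'}u\le y,\qquad \frac{y^2}{1+y^2}\,p(y)\le u(y)\le p(y).$$

Put $L=2\sqrt{\log(1/\gamma)}$, so that $p(L)=\gamma^2/\sqrt{2\pi}$.

For the upper bound, take $\beta=L\ge1$ in Lemma 2. The quantity $-u'-Lu$ is nonpositive for $y\le L$. For $y>L$, it is at most $yp(y)\le Lp(L)$. Thus $\Lambda_+\le\gamma^2(L^2/2+L)$.

For the lower bound, fix $0<\varepsilon<1/4$ and take

$$\beta=(1-4\varepsilon)L,\quad \beta_1=(1-3\varepsilon)L,\quad a=(1-2\varepsilon)L,\quad b=(1-\varepsilon)L.$$

For small $\gamma$, we have $a-1/a\ge\beta_1$. Moreover, $u(a)\le\gamma^{2(1-2\varepsilon)^2}$, while $1/\beta-1/\beta_1$ is of order $1/L$. Finally, $u(b)\ge c\gamma^{2(1-\varepsilon)^2}\ge\beta\gamma^2$. So (12) holds.

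Since $\varphi(b)-a\sim\varepsilon L$, inequality (13) gives

$$\Lambda_-\ge(1-4\varepsilon)^2\gamma^2L^2/2-O_\varepsilon(\gamma^2).$$

Let $\gamma\to0$ and then $\varepsilon\to0$. □

### A.7 PROOF OF THEOREM 3

By (7), it suffices to bound $Q(m,n)$ uniformly. In case (a), $Q\le1$.

In case (b), we have $\varphi'(y)^2\le1/4$ for $y<0$, and $\varphi'(y)^2\le1+Ce^{-y/2}$ for $y\ge0$. Put $\varepsilon=0.01$ and

$$H(z)=1-\varepsilon e^{-z_+/\gamma},\qquad q(y)=1-\varphi'(y)^2H(\varphi(y)).$$

For $y<0$ we have $q(y)\ge3/4$. For $y\ge0$, the inequality $\varphi(y)\le y$ gives $q(y)\ge\varepsilon e^{-y/\gamma}-Ce^{-y/2}$. With $s=z/\gamma$, it follows that

$$Eq(z+\gamma\xi)\ge\tfrac34\Phi(-s)+\varepsilon e^{1/2-s}\Phi(s-1)-C\int_0^\infty e^{-\gamma x/2}p(x-s)\,dx.$$

The first two terms sum to at least $1.3\,\varepsilon e^{-s_+}$. For $s\le2$, this follows from $\frac34\Phi(-2)>0.013$. For $s\ge2$, it follows from $e^{1/2}\Phi(1)>1.3$.

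For $x\ge0$, we have $p(x-s)\le e^{-|x-s|}\le e^{x-s_+}$. So for $\gamma>2$ the integral is at most $e^{-s_+}/(\gamma/2-1)$. For all sufficiently large $\gamma$, we conclude that

$$Eq(z+\gamma\xi)\ge\varepsilon e^{-s_+}=1-H(z)\qquad\text{for all }z.$$

Therefore $H(\varphi(y_n))\prod_{j=m}^n\varphi'(y_j)^2$ is a supermartingale for $n\ge m$. Since $0.99\le H\le1$, we obtain $Q(m,n)\le\|\varphi'\|_\infty^2/0.99$. □

### A.8 PROOF OF THEOREM 4

Write $S_n=\gamma\sum_{j\le n}\xi_j$. Since $\gamma=N^{-1/2}$, these are values of a standard Brownian motion at times $n/N$.

**ReLU, leaky ReLU and ELU.** The event $\max_{n\le N}|S_n|\le1$ has probability bounded below uniformly in $N$. On this event, $y_0\in[2,3]$ implies $\varphi(y_n)\in[1,4]$, and $y_0\in[6,7]$ implies $\varphi(y_n)\in[5,8]$.

Thus $v_n\ge c>0$ for all $n\le N$, and $\kappa_m\le C/N$. As $Q\le1$, equation (4) gives $A_N\le\prod_{m\le N}(1+\kappa_m)\le e^C$.

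**Swish: contraction of the forward signal.** Fix $\rho\in(0,1)$, and put $M=\frac14\log N$ and $T=\lceil\sqrt N\rceil$. Let $\mathcal E$ be the event that

$$y_0\le M/3,\qquad \max_{n\le N}|S_n|\le M/3,\qquad |S_j-S_i|\le\rho/4\ \text{ whenever }0\le i<j\le\min(N,i+T).$$

Gaussian tail bounds show that $P(\mathcal E^c)$ is smaller than every fixed power of $1/N$. Since $\varphi(x)\le x_+$, induction gives

$$y_n\le(y_i)_++\max_{i\le j<n}(S_n-S_j)\qquad(i<n).\tag{14}$$

In particular, $y_n\le M$ on $\mathcal E$, and $E(y_n)_+^4$ is bounded uniformly for $n\le N$.

We claim that for large $N$, on $\mathcal E$, we have $y_n\le\rho$ whenever $T\le n\le N$. If $y_i<\rho/2$ for some $i\in[n-T,n)$, this follows from (14). Otherwise, all these $y_i$ lie in $[\rho/2,M]$, where $u\ge\rho N^{-1/4}/4$. Then

$$y_n\le M+\rho/4-T\rho N^{-1/4}/4<0,$$

which proves the claim.

By Cauchy–Schwarz, $E[y_n^2;\,y_n>\rho]=O(N^{-2})$ for $T\le n\le N$. Also, $\varphi(x)^2\le\sigma(\rho)^2x^2$ for $x\le\rho$, and $\varphi(x)^2\le x^2$ for all $x$. Hence

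$$E\varphi(y_n)^2\le\sigma(\rho)^2\big(E\varphi(y_{n-1})^2+\gamma^2\big)+O(N^{-2}).$$

All these second moments are at most $2$. Iterating for at least $T$ steps and then letting $\rho\to0$ gives

$$v_n\le E\varphi(y_n)^2\le(1/3+o(1))\gamma^2\qquad\text{uniformly for }2T\le n\le N.$$

Consequently, $\kappa_m\ge3\chi^{k-1}-o(1)$ for $2T<m\le N$, and $y_m\to0$ in probability uniformly over this range. Since $\varphi'(0)=1/2$, for each fixed $j$ we have $Q(n-j+1,n)\to4^{-j}$, uniformly for $2T+j\le n\le N$.

**Swish: growth of the gradient.** The Gaussian Poincaré inequality states that $\operatorname{Var}f(\xi)\le Ef'(\xi)^2$, with equality only for affine $f$. Thus $\chi>1$, and $\theta:=(1+3\chi^{k-1})/4>1$ for $k\ge2$.

Fix $\theta_1\in(1,\theta)$. Since $3\chi^{k-1}\sum_{j\ge1}(4\theta)^{-j}=1$, there is a finite $K$ with

$$3\chi^{k-1}\sum_{j=1}^K(4\theta_1)^{-j}>1.$$

For large $N$ and $2T+K\le n\le N$, keeping the last $K$ terms of (4) gives

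$$t_n\theta_1^{-n}\ge\min_{1\le j\le K}t_{n-j}\,\theta_1^{-(n-j)}.\tag{15}$$

It remains to bound the initial values. Suppose $\gamma\le1/4$. If $y_0,\xi_1,\dots,\xi_i$ all lie in $[0,1]$, then so do $y_0,\dots,y_i$, and $\varphi'\ge1/2$ at these points. This event has probability at least $3^{-(i+1)}$. Hence $t_i\ge Q(0,i)\ge12^{-(i+1)}$.

Induction using (15) now gives

$$A_N\ge t_{N-1}\ge e^{-O(\sqrt N)}\,\theta_1^N.$$

Letting $\theta_1\uparrow\theta$ proves the theorem. □
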